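# Nested Simulation Methods for Estimating the Gain from Latin Hypercube Sampling: Dimension-Free Cost and the Inner-Level Sample Size It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latin hypercube sampling (LHS) at the inner level of a nested simulation multiplies the leading bias of the standard Sobol' index estimator by a factor $R_u$, the non-additive share of the inner-level variance. The definition of $R_u$ contains one Sobol' index for each of the $d$ inner-level inputs. This paper asks how many model evaluations are needed to estimate it. We construct an unbiased estimator of its numerator whose variance is $O(T^{-1})$ under an expected budget $T$, uniformly in $d$, assuming only a finite fourth moment. The construction extends to the variance carried by all interactions of order greater than $t$. We then determine the minimax mean squared error when at most $N$ inner-level observations are allowed per scenario. Up to constants depending only on $t$, it equals
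$$\frac1T\left(1+\frac{\min\{d,\log^2T\}^{2t}}{N}\right).$$
Thus $R_u$ can be estimated at the canonical rate uniformly in the dimension exactly when $N$ grows at least as fast as $\log^4T$. Finally, the best dimension-free constant grows exponentially in $t$, even for fully sequential designs.

## 1 Introduction

The numerator of a Sobol' index is the variance of a conditional expectation, and nested simulation is a natural way to estimate it (Gordy and Juneja, 2010; Sun et al., 2011). Zhang and Chen (2026) compare nested and pick–freeze estimators under a common budget. Building on Stein (1987), they find that a Latin hypercube within each scenario multiplies the leading bias of the standard nested estimator by a number $R_u\in[0,1]$. They evaluate $R_u$ analytically for the Ishigami function and invoke it to explain why LHS helps less in a hydrological model. For a black-box model, however, $R_u$ is unknown. We ask what it costs to find out.

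The available methods in global sensitivity analysis become more expensive as the dimension grows. Owen (2013) estimates the total of the main effects by a contrast with $d+2$ evaluations per replication, and the total of the two-factor interactions with $2d+2$. Replicated designs estimate each first- or second-order index from a common sample (Mara and Joseph, 2008; Tissot and Prieur, 2015), but the errors accumulate when the indices are summed. The same obstacle arises for the effective dimension in the superposition sense (Caflisch et al., 1997), and is one reason for using the mean dimension instead (Liu and Owen, 2006).

Related quantities have been studied in learning theory. For Boolean functions, Matulef et al. (2010) estimate the first-level Fourier weight to accuracy $\varepsilon$ from $O(\varepsilon^{-4})$ weakly correlated pairs. This cost is free of the dimension, but corresponds to a mean squared error (MSE) of order $T^{-1/2}$. Kong and Valiant (2018) use U-statistics to estimate the variance explained by a linear predictor with isotropic covariates from $O(\sqrt d)$ samples. To our knowledge, no earlier method for general independent inputs has both the canonical rate and a dimension-free constant.

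In this paper, we give such a method for every interaction order. It is unbiased, requires neither smoothness nor a pilot experiment, and uses fewer than seven evaluations per scenario on average. A small fraction of its scenarios receive many more, and we prove that this is unavoidable by finding the minimax MSE jointly in the budget, the inner-level sample size and the dimension. This separates $R_u$ from the Sobol' index itself, for which two inner-level observations always give the canonical rate.

Several tools are borrowed. The polynomial $\xi$ below is a version of noise stability (O'Donnell, 2014), and random grouping of inputs is familiar from junta testing (Fischer et al., 2004). The allocation across levels follows Giles (2008) and Rhee and Glynn (2015). Chebyshev polynomials are a standard source of lower bounds for extrapolation problems; see, e.g., Wu and Yang (2019). The main new ingredient is a statistic that estimates high-order differences of $\xi$ with an error as small as the differences themselves.

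Section 2 fixes notation. Section 3 constructs the estimator, Section 4 gives the minimax results, and Section 5 concludes. All proofs are in the appendices.

## 2 Review of the Remaining Interaction Effect and the Pick–Freeze Scheme

### 2.1 The Remaining Interaction Effect

Let $Y=f(X_u,X_{-u})$ have independent inputs and $E(Y^4)<\infty$. The subvector $X_u$ is the outer-level scenario, and $X_{-u}$ consists of $d$ inner-level inputs. Write $f=\sum_v f_v$ for the functional ANOVA decomposition, with $f_\emptyset=E(Y)$, and define
$$W_k=\sum_{v:\,|v\setminus u|=k}E(f_v^2),\qquad \rho_t=\sum_{k>t}W_k .$$
Then $\rho_0=E[\operatorname{Var}(Y\mid X_u)]$, and the factor of Zhang and Chen (2026) is
$$R_u=\rho_1/\rho_0 .$$
The ratio $\rho_t/\rho_0$ plays the same role for randomized orthogonal arrays of strength $t$ (Owen, 1994). When $u=\emptyset$, the superposition dimension is the least $t$ for which this ratio falls below a chosen tolerance.

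Throughout, $1\le t<d$ and logarithms are natural. The symbols $c,C$ denote positive absolute constants, and $c_t,C_t$ denote positive constants depending only on $t$. Their values may change between occurrences.

### 2.2 Pick–Freeze with a Random Frozen Set

Adding inner-level inputs that $f$ ignores changes no $W_k$, so we may suppose that there are $D\ge d$ of them. Define the polynomials
$$e_k(q)=\binom{qD}{k}\Big/\binom Dk,\qquad \xi(q)=\sum_kW_ke_k(q).$$
At the grid points $q\in\{0,1/D,\dots,1\}$ we have $0\le e_k(q)\le q^k$.

Suppose two input vectors share $X_u$ and a set $B$ of inner-level inputs, and are otherwise independent. Their outputs satisfy the pick–freeze identity $E(YY')=\sum_{v\subseteq u\cup B}E(f_v^2)$. If $B$ is uniform among sets of size $qD$, it follows that
$$E(YY')=\xi(q).\tag{1}$$

Let $\Delta_hP(q)=P(q+h)-P(q)$, and put
$$\Lambda P=\sum_{k=0}^t\binom Dk\Delta_{1/D}^kP(0).$$
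Since $\Lambda e_k$ equals $1$ for $k\le t$ and $0$ otherwise,
$$\rho_t=\xi(1)-\Lambda\xi.\tag{2}$$
The weights in (2) are of order $D^t$. Estimating its terms separately by (1) therefore gives a variance bound of order $D^{2t}/T$.

## 3 Nested Simulation Estimation of the Remaining Interaction Effect

The results of this section hold for arbitrary independent inputs and every $u$, including $u=\emptyset$. Set $m=2t$ and $r_\ell=m2^\ell$. Take $D=r_{\bar\ell}$, where $\bar\ell\ge0$ is the least integer with $r_{\bar\ell}\ge d$. Then $D\le2d$.

### 3.1 A Recombination Statistic

Fix a level $1\le\ell\le\bar\ell$, and write $r=r_\ell$ and $M=2^\ell+1$. Fix integers $0\le i\le r/2$, $s=r-i$, $1\le k\le\min\{2m,s\}$ and $n\ge2$. One scenario is simulated as follows.

1. Draw $X_u$, and split the $D$ inner-level inputs uniformly at random into $r$ labeled groups of equal size.
2. Draw one realization of each of the first $i$ groups, and $M$ independent realizations of each of the other $s$ groups. A word $a\in\{1,\dots,M\}^s$ selects one realization of each group. Let $g(a)$ be the corresponding model output.
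3. Draw $n$ independent uniform words $a_1,\dots,a_n$, and evaluate $g$ at these words only.

Let $A(a,a')$ be the number of positions at which two words agree, and let $\beta_j$ be the probability that a Binomial$(s,1/M)$ variable equals $j$. With $A=A(a,a')$, define
$$h(a,a')=\frac{(-1)^{k-A}\binom kA}{\beta_A},\qquad U=\frac1{n(n-1)}\sum_{j\ne j'}h(a_j,a_{j'})\,g(a_j)\,g(a_{j'}).$$
In particular, $h=0$ when $A>k$. The following result is proved in Appendix A.1.

**Proposition 1.** *The statistic $U$ satisfies*
$$E(U)=\Delta_{1/r}^k\xi(i/r),\qquad E(U^2)\le C^t\left(2^{-\ell k}+n^{-1}\right)^2E(Y^4).$$

The root mean square of $U$ thus decreases like $n^{-1}$, rather than $n^{-1/2}$, until it reaches the scale $2^{-\ell k}$ of the difference being estimated. The bound includes the randomness of the scenario and of the grouping.

### 3.2 A Multilevel Estimator and Its Budget Allocation

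Let $\Lambda_\ell P$ be the result of applying $\Lambda$ to the polynomial of degree at most $m$ that interpolates $P$ at $0,1/r_\ell,\dots,m/r_\ell$. Then $\Lambda_{\bar\ell}=\Lambda$, so (2) telescopes:
$$\rho_t=\sum_{\ell=0}^{\bar\ell}\theta_\ell,\qquad \theta_0=\xi(1)-\Lambda_0\xi,\qquad\theta_\ell=(\Lambda_{\ell-1}-\Lambda_\ell)\xi\quad(\ell\ge1).\tag{3}$$
The next result, proved in Appendix A.2, shows that the corrections involve only high-order differences.

**Proposition 2.** *There are explicit coefficients $\gamma_{\ell,k}$, not depending on $f$, such that*
$$\theta_0=\sum_{k=0}^m\gamma_{0,k}\,\xi(k/m),\qquad\theta_\ell=\sum_{k=m+1}^{2m}\gamma_{\ell,k}\,\Delta^k_{1/r_\ell}\xi(0)\quad(\ell\ge1),$$
*and $\sum_k|\gamma_{\ell,k}|\le C^t2^{\ell t}$ for every $\ell$.*

**Illustrative example.** For the numerator of $R_u$, identity (3) reads
$$\rho_1=2\Big(1-\frac1D\Big)\Delta_{1/2}^2\xi(0)-\sum_{r=4,8,\dots,D}r\Big(1-\frac r{2D}\Big)\Big(\Delta_{1/r}^3+\frac14\Delta_{1/r}^4\Big)\xi(0).$$
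By Proposition 1, the term with $r$ groups can be estimated with second moment $O(r^{-4})$ from $O(r^3)$ evaluations. The product of the two is $O(r^{-1})$, which decays geometrically along the sum.

In general, put $n_0=2$ and $n_\ell=2^{\ell(m+1)}$ for $\ell\ge1$. To generate an unbiased estimator $Z_\ell$ of $\theta_\ell$, choose $k$ with probability $|\gamma_{\ell,k}|/\|\gamma_\ell\|_1$ and return
$$Z_\ell=\|\gamma_\ell\|_1\operatorname{sgn}(\gamma_{\ell,k})\,U,$$
where $U$ uses $i=0$ and $n=n_\ell$. At level $0$, replace $U$ by the product $YY'$ in (1) with $q=k/m$.

Give level $\ell$ a share of the budget proportional to $2^{-\ell/2}$, so that its nominal outer-level sample size is
$$K_\ell=\frac T{n_\ell}\cdot\frac{2^{-\ell/2}}{\sum_{j=0}^{\bar\ell}2^{-j/2}}.$$
Since $K_0>T/7$, the average inner-level sample size $T/\sum_\ell K_\ell$ is below seven. With independent copies $Z_{\ell,j}$ and independent counts $\widetilde K_\ell\sim\text{Poisson}(K_\ell)$, define the unbiased (**UB**) and fixed-budget (**FB**) estimators
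$$\widehat\rho_{\rm UB}=\sum_\ell\frac1{K_\ell}\sum_{j=1}^{\widetilde K_\ell}Z_{\ell,j},\qquad\widehat\rho_{\rm FB}=\sum_{\ell:\,K_\ell\ge1}\frac1{\lfloor K_\ell\rfloor}\sum_{j=1}^{\lfloor K_\ell\rfloor}Z_{\ell,j}.$$
Their properties are established in Appendix A.3.

**Proposition 3.** *The following statements hold in every dimension.*

*(a) The UB estimator is unbiased for $\rho_t$, uses $T$ evaluations in expectation, and has variance at most $C^tE(Y^4)/T$.*

*(b) The FB estimator uses at most $T$ evaluations and has MSE at most $C^tE(Y^4)/T$.*

*(c) If $\rho_0>0$, then $\rho_t/\rho_0$ can be estimated from at most $T$ evaluations with MSE at most $C^t\kappa/T$, where $\kappa$ is the kurtosis of $Y-E(Y\mid X_u)$. In particular, $O(\kappa/\varepsilon^2)$ evaluations suffice to estimate $R_u$ with root MSE $\varepsilon$.*

## 4 Effects of the Inner-Level Sample Size and the Interaction Order

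Let $\mathcal F_d$ be the class of models with one outer-level input and $d$ inner-level inputs, all uniform on $[0,1)$, and with $E(Y^4)\le1$. Every lower bound in this section already holds for models with values in $\{-1,1\}$ and $\rho_0\ge1/2$. On that subclass it also holds for estimating $\rho_t/\rho_0$.

### 4.1 Minimax Rate for a Given Inner-Level Sample Size

A *nested design with inner-level sample size at most $N$* proceeds in stages. At each stage it chooses a new value of $X_u$ and at most $N$ values of $X_{-u}$, and then observes the outputs. The choices may be randomized and may depend on all earlier stages. This covers pick–freeze schemes, LHS, quasi-Monte Carlo, common random numbers and pilot experiments.

Let $\mathcal R_t(T,N,d)$ be the infimum of $\sup_{f\in\mathcal F_d}E[(\widehat\rho-\rho_t)^2]$ over all such designs with at most $T$ evaluations and all estimators $\widehat\rho$. The following result is proved in Appendix B.2.

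**Proposition 4.** *For all $d>t\ge1$ and $2\le N\le T$,*
$$c_t\ \le\ \mathcal R_t(T,N,d)\Big/\left[\frac1T\left(1+\frac{\min\{d,\log^2T\}^{2t}}N\right)\right]\ \le\ C_t .$$
*The upper bound is attained by a design chosen before any output is observed.*

Consequently, $\sup_d\mathcal R_t(T,N,d)=O(T^{-1})$ if and only if $N$ is at least of order $(\log T)^{4t}$. Table 1 summarizes the case relevant to LHS.

*Table 1: Order of the minimax MSE for the numerator of $R_u$.*

| Inner-level sample size | $d\le\log^2T$ | $d>\log^2T$ |
|---|---|---|
| $N=2$ (pick–freeze) | $d^2/T$ | $(\log^4T)/T$ |
| General $N$ | $(1+d^2/N)/T$ | $(1+(\log^4T)/N)/T$ |
| Unrestricted | $1/T$ | $1/T$ |

### 4.2 Fully Sequential Designs

A *sequential design* chooses each evaluation point after seeing all earlier outputs, and may return to an earlier scenario. The next result, proved in Appendix B.3, shows that this freedom removes neither the need for large inner-level samples nor the exponential constant in Proposition 3.

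**Proposition 5.** *Consider any estimator of $\rho_t$ based on a sequential design with at most $T\ge2$ evaluations.*

*(a) If no value of $X_u$ is used more than $N$ times, the worst-case MSE over $\mathcal F_d$ is at least $c_t\min\{d,\log^2T\}^{2t}/(N^3T)$.*

*(b) There is $d_0(t)$ such that, for $d\ge d_0(t)$ and $T\ge3^t$, the worst-case MSE over $\mathcal F_d$ is at least $c\,2^t/T$.*

For $T\ge3^t$, the best dimension-free MSE therefore lies between $c\,2^t/T$ and $C^t/T$.

## 5 Conclusions

The factor that governs the benefit of LHS can be estimated at the canonical rate, at a cost independent of the number of inputs. The same is true of the variance beyond any fixed interaction order. The average inner-level sample size can remain bounded, but the largest one must grow like $(\log T)^{4t}$.

Three matters remain open. We have not identified the base of the exponential dependence on $t$. For designs that adapt within a scenario, our upper and lower bounds involve $N$ and $N^3$, respectively. Finally, the constants have not been optimized and we report no numerical experiments, so we do not know the dimension at which the method overtakes existing estimators in practice.

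## A Proofs in Section 3

### A.1 Proof of Proposition 1

For fixed words $a,a'$, the two input vectors share $X_u$ and $i+A(a,a')$ groups. By (1), $E[g(a)g(a')]=\xi((i+A(a,a'))/r)$. For independent uniform words, $A=j$ with probability $\beta_j$. Hence
$$E(U)=\sum_{j=0}^k(-1)^{k-j}\binom kj\,\xi\Big(\frac{i+j}r\Big)=\Delta^k_{1/r}\xi(i/r).$$

For the second moment, give the words the uniform probability measure and define $(Hg)(a)=E_{a'}[h(a,a')g(a')]$. Let $\lambda$ be the $L^2$ operator norm of $H$. Let $\chi^2=E_{a'}[h(a,a')^2]$, which does not depend on $a$. Put $\omega=1/(M-1)=2^{-\ell}\le1/2$, so that $m/2\le s\omega\le m$.

*Bound on $\lambda$.* Let $O_b$ be the operator that averages a function over the $M-1$ ways of changing the letter in position $b$. Then $E_{a'}[g(a')\mid A(a,a')=j]$ is the average of $(\prod_{b\notin B'}O_b)g(a)$ over sets $B'$ of $j$ positions. Therefore
$$H=\binom sk^{-1}\sum_{|B|=k}\ \prod_{b\in B}(I-O_b)\prod_{b\notin B}O_b,$$
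as one checks by expanding the first product over $B'\subseteq B$.

The $O_b$ are commuting symmetric operators with eigenvalues $1$ and $-\omega$. On a joint eigenspace where exactly $w$ of them equal $-\omega$, the eigenvalue of $H$ is zero if $w<k$, and otherwise equals
$$\binom sk^{-1}\binom wk(1+\omega)^k(-\omega)^{w-k}.$$
A binomial probability is at most one, so $\binom wk\omega^{w-k}\le(1-\omega)^{-k}$. It follows that
$$\lambda\le3^k\binom sk^{-1}\le(3k/s)^k\le(12\omega)^k\le C^t2^{-\ell k}.$$

*Bound on $\chi$.* For $j\le k\le2m$, we have $\binom sj\omega^j\ge4^{-j}$. Thus
$$\beta_j=\binom sj\omega^j(1+\omega)^{-s}\ge16^{-m}e^{-m},\qquad \chi^2=\sum_{j\le k}\binom kj^2\Big/\beta_j\le C^t.$$

*Second moment.* Condition on $g$ and expand $U^2$ according to whether two pairs of indices share zero, one or two elements. This gives
$$E(U^2\mid g)\le\langle g,Hg\rangle^2+\frac4n\|g\,Hg\|_2^2+\frac4{n^2}E_{a,a'}\big[h(a,a')^2g(a)^2g(a')^2\big].$$
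The first term is at most $\lambda^2\|g\|_4^4$. The Cauchy–Schwarz inequality gives $\|Hg\|_\infty\le\chi\|g\|_2$, and hence
$$\|g\,Hg\|_2^2\le\|g\|_4^2\|Hg\|_4^2\le\|g\|_4^2\|Hg\|_\infty\|Hg\|_2\le\lambda\chi\|g\|_4^4.$$
The last expectation is at most $\chi^2\|g\|_4^4$, because $2g(a)^2g(a')^2\le g(a)^4+g(a')^4$. Each $g(a)$ has the law of $Y$, so
$$E(U^2)\le(\lambda+2\chi/n)^2E(Y^4).\qquad\square$$

### A.2 Proof of Proposition 2

The mean value theorem for finite differences gives, for every polynomial $P$,
$$|\Lambda P|\le\sum_{k=0}^t\frac1{k!}\max_{[0,t/D]}|P^{(k)}|.\tag{A.1}$$
Write $r=r_\ell$ and $P_j(q)=\binom{rq}j$. By Newton's interpolation formula,
$$\Lambda_\ell P=\sum_{j=0}^m(\Lambda P_j)\,\Delta_{1/r}^jP(0).$$

For complex $|z|\le2m$ and $j\le m$, we have $|\binom zj|\le\binom{2m+j-1}j\le8^m$. If $q\in[0,t/D]$, then $rq\in[0,t]$. Cauchy's estimate on the circle of radius $m$ about $rq$ gives
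$$|P_j^{(k)}(q)|/k!\le8^m(r/m)^k=8^m2^{\ell k}.$$
By (A.1), $|\Lambda P_j|\le(t+1)8^m2^{\ell t}$. Expanding the differences, we obtain
$$\Lambda_\ell P=\sum_{j=0}^mw_{\ell,j}P(j/r),\qquad\sum_j|w_{\ell,j}|\le C^t2^{\ell t}.\tag{A.2}$$
This proves the claim for $\ell=0$.

For $\ell\ge1$, the functional $\Lambda_{\ell-1}-\Lambda_\ell$ combines the values $P(j/r)$, $0\le j\le2m$, with total absolute weight at most $C^t2^{\ell t}$. Substitute $P(j/r)=\sum_k\binom jk\Delta_{1/r}^kP(0)$, which increases the total weight by a factor of at most $4^m$. The coefficient of $\Delta^k_{1/r}P(0)$ is
$$\gamma_{\ell,k}=(\Lambda_{\ell-1}-\Lambda_\ell)P_k.$$
It vanishes for $k\le m$, since both interpolation rules reproduce $P_k$. $\square$

### A.3 Proof of Proposition 3

We first record an allocation lemma that is also used in Appendix B.

**Lemma 1.** *Consider finitely many statistics $Z_\ell$ with costs $n_\ell$ and $n_\ell E(Z_\ell^2)\le B_\ell^2$. Put $B=\sum_\ell B_\ell$ and $K_\ell=TB_\ell/(Bn_\ell)$, and form the UB and FB estimators of $\sum_\ell E(Z_\ell)$. The former is unbiased, with expected cost $T$ and variance at most $B^2/T$. The latter has cost at most $T$ and MSE at most $3(\sum_\ell B_\ell^{1/2})^4/T$.*

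*Proof.* We have $\sum_\ell K_\ell n_\ell=T$ and $E(Z_\ell^2)/K_\ell\le BB_\ell/T$. The claims about UB follow from the mean and variance of a compound Poisson sum.

For FB, $\lfloor K_\ell\rfloor\ge K_\ell/2$ on the retained levels, so the variance is at most $2B^2/T$. An omitted level has $K_\ell<1$, and hence $|E(Z_\ell)|\le(BB_\ell/T)^{1/2}$. The squared bias is therefore at most $B(\sum_\ell B_\ell^{1/2})^2/T$. Finally, $B\le(\sum_\ell B_\ell^{1/2})^2$. $\square$

Suppose $Z_\ell$, $\ell\ge1$, is generated with any inner-level sample size $2\le n\le2^{\ell(m+1)}$. Only orders $k\ge m+1$ occur, so Propositions 1 and 2 give
$$nE(Z_\ell^2)\le C^t\,2^{2\ell t}\,n^{-1}E(Y^4).\tag{A.3}$$
For $n=n_\ell=2^{\ell(2t+1)}$, the right-hand side is $C^t2^{-\ell}E(Y^4)$. The same bound holds at level $0$, because $E(Y^2Y'^2)\le E(Y^4)$. Lemma 1 with $B_\ell^2=C^t2^{-\ell}E(Y^4)$ proves (a) and (b).

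For (c), we may assume $T\ge12$, since $\kappa\ge1$ and the target lies in $[0,1]$. In each scenario, draw one additional inner-level vector $X^\circ_{-u}$ and subtract its output from all the others. This amounts to using the model
$$\widetilde Y=f(X_u,X_{-u})-f(X_u,X^\circ_{-u})$$
with scenario $(X_u,X_{-u}^\circ)$. The $W_k$ with $k\ge1$ are unchanged, $E(\widetilde Y^4)\le16\kappa\rho_0^2$, and the cost increases by a factor of at most $3/2$.

Spend half the budget on the FB estimator $\widehat\rho_t$ for this model. Spend the other half on an average $\widehat\rho_0$ of independent copies of $\widetilde Y^2/2$. Both have MSE at most $C^t\kappa\rho_0^2/T$. Let $\widehat R$ be $\widehat\rho_t/\widehat\rho_0$ truncated to $[0,1]$, with $\widehat R=0$ if $\widehat\rho_0=0$. Considering the cases $\widehat\rho_0\ge\rho_0/2$ and $\widehat\rho_0<\rho_0/2$ gives
$$|\widehat R-\rho_t/\rho_0|\le2\big(|\widehat\rho_t-\rho_t|+|\widehat\rho_0-\rho_0|\big)/\rho_0,$$
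which proves (c). $\square$

## B Proofs in Section 4

### B.1 Auxiliary Lemmas

The first lemma replaces all levels of (3) beyond a given one by a single term. It uses the notation of Section 3.

**Lemma 2.** *Let $\nu>m$ be an integer, and let $\ell\le\bar\ell$ satisfy $r=r_\ell\ge16(m+1)\nu^2$. There are coefficients $\alpha_i$, $0\le i\le r/4-m-1$, not depending on $f$, such that $\sum_i|\alpha_i|\le C_tr^t$ and*
$$\Big|(\Lambda_\ell-\Lambda)\xi-\sum_i\alpha_i\Delta_{1/r}^{m+1}\xi(i/r)\Big|\le C_tr^t4^{-\nu}E(Y^2).$$

*Proof.* Let $P$ have degree at most $\nu$. Put $G=P^{(m+1)}$, and let $\|\cdot\|$ be the maximum norm on $[0,1/4]$.

Subtracting the degree-$m$ Taylor polynomial of $P$ at zero does not change $(\Lambda_\ell-\Lambda)P$. For $k\le t$, the $k$th derivative of the remainder is bounded by $(m/r)^{m+1-k}\|G\|$ on $[0,m/r]$. Hence (A.1) and (A.2) give
$$|(\Lambda_\ell-\Lambda)P|\le C_tr^{t-m-1}\|G\|.$$

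Markov's inequality for polynomials of degree at most $\nu$ on an interval of length $1/4$ states that $\|G'\|\le8\nu^2\|G\|$. Since $r/4$ is an integer, some interval $[i/r,(i+m+1)/r]\subseteq[0,1/4]$ contains a maximizer of $|G|$. By the assumption on $r$, we have $|G|\ge\|G\|/2$ throughout that interval. The mean value theorem then gives $|\Delta_{1/r}^{m+1}P(i/r)|\ge r^{-m-1}\|G\|/2$. Therefore
$$|(\Lambda_\ell-\Lambda)P|\le C_tr^t\max_i|\Delta_{1/r}^{m+1}P(i/r)|.$$
By the finite-dimensional Hahn–Banach theorem, there are $\alpha_i$ with $\sum_i|\alpha_i|\le C_tr^t$ such that
$$(\Lambda_\ell-\Lambda)P=\sum_i\alpha_i\Delta_{1/r}^{m+1}P(i/r)$$
for every $P$ of degree at most $\nu$. They can be computed by linear programming.

Apply this identity to $P=\sum_{k\le\nu}W_ke_k$. The remainder $\xi-P$ is annihilated by $\Lambda$, and lies between $0$ and $4^{-\nu}E(Y^2)$ at all multiples of $1/D$ in $[0,1/4]$. The error bound follows from (A.2) and the bound on $\sum_i|\alpha_i|$. $\square$

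For the lower bounds, we take $D=d$ in the definitions of $e_k$ and $\Lambda$. Call a polynomial $\sigma$ *admissible* if $\sigma(1)\le1/2$ and $\sigma$ is a nonnegative combination of nonempty products of $e_1,\dots,e_d$. Note that $e_1(q)=q$.

**Lemma 3.** *Let $\sigma_+$ and $\sigma_-$ be admissible, and put*
$$\eta=\max_{0\le j\le d}|\sigma_+(j/d)-\sigma_-(j/d)|,\qquad\Gamma=\frac2\pi\big|\Lambda(\arcsin\sigma_+-\arcsin\sigma_-)\big|.$$
*Every estimator of $\rho_t$, or of $\rho_t/\rho_0$, from at most $T$ evaluations has worst-case MSE at least*
$$\frac{\Gamma^2}{16(\pi^2+T\iota)}$$
*over the $\{-1,1\}$-valued models in $\mathcal F_d$ with $\rho_0\ge1/2$. Here one may take*

1. *$\iota=N\eta^2$ for nested designs with inner-level sample size at most $N$;*
2. *$\iota=N^3\eta^2$ for sequential designs that use each scenario at most $N$ times;*
3. *$\iota=\sqrt\eta$ for arbitrary sequential designs.*

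*Proof.* We may assume that the estimator takes values in $[0,1]$.

*Step 1: two types of random function.* Divide each inner-level axis into $Q$ equal intervals. For two cells $z,z'$ of the resulting grid, let $q(z,z')$ be the fraction of coordinates in which they agree. The matrix $e_k(q(z,z'))$ is the average of the matrices $\mathbf 1\{z_B=z'_B\}$ over $|B|=k$, so it is positive semidefinite. By the Schur product theorem, so is $\sigma_\pm(q(z,z'))$. Adding $(1-\sigma_\pm(1))I$ gives a correlation matrix that dominates $I/2$.

Let $F_\pm$ be the sign of a centered Gaussian field with this correlation matrix, viewed as a function on $[0,1)^d$. Put $\rho^\pm=E[\rho_t(F_\pm)]$. Two centered jointly normal variables with correlation $\sigma$ have expected product of signs $(2/\pi)\arcsin\sigma$. As $Q\to\infty$, independent coordinates fall in different intervals with probability tending to one. Thus (1) gives
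$$E[\xi_{F_\pm}(j/d)]\to\frac2\pi\arcsin\sigma_\pm(j/d),\qquad 0\le j<d.$$
Since $t<d$, (2) shows that $|\rho^+-\rho^-|\to\Gamma$. Since $\sigma_\pm(0)=0$, we also have $E[\rho_0(F_\pm)]\to1$.

*Step 2: an idealized experiment.* Let $\vartheta\in[1/4,3/4]$. Whenever the design uses a new scenario, attach to it an independent function, distributed as $F_+$ with probability $\vartheta$ and as $F_-$ otherwise. Number the scenarios in order of first use, and condition on the randomization of the design.

Let $n_i$ be the number of distinct inner-level cells evaluated in scenario $i$. Let $p_i^\pm$ be the probability that $F_\pm$ has the observed signs at those cells, regarded as fixed. The likelihood is $\prod_i(\vartheta p_i^++(1-\vartheta)p_i^-)$, so the score is $\sum_iS_i$, where
$$S_i=\frac{p_i^+-p_i^-}{\vartheta p_i^++(1-\vartheta)p_i^-}=\frac{P(\text{scenario $i$ has type }+\mid\text{data})-\vartheta}{\vartheta(1-\vartheta)}.$$
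As evaluations accumulate, each $S_i$ is a bounded martingale starting at zero, and each evaluation changes at most one of them. They are therefore orthogonal, and the Fisher information is $\mathcal I(\vartheta)=\sum_iE(S_i^2)$.

*Step 3: $\mathcal I(\vartheta)\le16T\iota$.* Drop the index $i$. Let $\Sigma_\pm$ be the two Gaussian covariance matrices at the $n$ evaluated cells, and let $\Xi=\Sigma_+-\Sigma_-$. Then $\Sigma_\pm\succeq I/2$ and $\|\Xi\|_F\le n\eta$.

In a nested design, the cells are determined before the scenario is observed. Conditionally on the earlier stages, summing over sign patterns gives
$$E(S^2)\le4\sum\frac{(p^+-p^-)^2}{p^++p^-}\le8\sum\big(\sqrt{p^+}-\sqrt{p^-}\big)^2\le8\,\mathrm{KL}(p^+\|p^-).$$
Taking signs cannot increase the Kullback–Leibler divergence. The sum of the two divergences between the Gaussian laws is
$$\tfrac12\operatorname{tr}(\Sigma_-^{-1}\Xi\,\Sigma_+^{-1}\Xi)\le2n^2\eta^2.$$
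Since $\sum_in_i^2\le NT$, case 1 follows.

For sequential designs, we use a bound valid for every set of cells and every sign pattern. With $\tau=1+2n\eta$, we have $\Sigma_\pm\preceq\tau\Sigma_\mp$. The centered Gaussian density with covariance $\Sigma_+$ is thus at most $\tau^n$ times the one with covariance $\tau\Sigma_-$. Orthant probabilities are invariant under scaling, so $p^+\le e^{2n^2\eta}p^-$. The same holds with the types exchanged. Consequently,
$$|S|\le4\,\frac{|p^+-p^-|}{p^++p^-}\le4\tanh(n^2\eta),\qquad S^2\le16\min\{1,n^4\eta^2\}.$$
The last minimum is at most $nN^3\eta^2$ when $n\le N$, and is always at most $n\sqrt\eta$. Cases 2 and 3 follow from $\sum_in_i\le T$.

*Step 4: the Bayes risk.* Give $\vartheta$ the prior density $4\cos^2(2\pi(\vartheta-1/2))$ on $[1/4,3/4]$. It vanishes at the endpoints and has Fisher information $16\pi^2$. For such a prior and a smooth likelihood, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes MSE for $\vartheta$ below by $1/(16\pi^2+E[\mathcal I(\vartheta)])$. Hence the Bayes MSE for $\bar\rho=\vartheta\rho^++(1-\vartheta)\rho^-$ is at least
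$$\frac{(\rho^+-\rho^-)^2}{16(\pi^2+T\iota)}.\tag{B.1}$$

*Step 5: passage to models in $\mathcal F_d$.* Divide the outer-level axis into $J$ equal intervals. Given $\vartheta$, attach to each interval an independent function as in Step 2. This defines a random $\{-1,1\}$-valued model $f$. Its $\rho_t(f)$ is an average of $J$ conditionally independent variables in $[0,1]$ with mean $\bar\rho$, so $E[(\rho_t(f)-\bar\rho)^2]\le1/J$.

The run on $f$ can be coupled with the idealized run until two distinct scenarios fall in the same interval. In the idealized run, the least distance between distinct scenarios is positive and its law does not depend on $J$. The coupling therefore fails with probability tending to zero as $J\to\infty$. The loss is bounded, so the limiting Bayes MSE for $\rho_t(f)$ is at least (B.1).

Finally, let $Q\to\infty$. Then $|\rho^+-\rho^-|\to\Gamma$, and $E[1-\rho_0(f)]\to0$ uniformly in $J$. Thus the models with $\rho_0<1/2$ have vanishing prior probability. On the remaining models, $|\rho_t/\rho_0-\rho_t|\le1-\rho_0$, so the bound also holds for the ratio. $\square$

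### B.2 Proof of Proposition 4

*Upper bound.* Let $\nu=m+\lceil\log T\rceil$, and let $\ell^*$ be the least integer with $r_{\ell^*}\ge16(m+1)\nu^2$. Put $L=\min\{\ell^*,\bar\ell\}$. Then
$$r_L\le C_t\min\{d,\log^2T\}.$$
Use the levels $0,\dots,L$, now with $n_\ell=\min\{N,2^{\ell(m+1)}\}$ for $\ell\ge1$. By (A.3), the hypothesis of Lemma 1 holds with
$$B_\ell=C_t\big(2^{-\ell/2}+2^{\ell t}N^{-1/2}\big).$$
The means of these statistics sum to $\xi(1)-\Lambda_L\xi$, which equals $\rho_t$ if $L=\bar\ell$.

If $L<\bar\ell$, add one more statistic to account for $(\Lambda_L-\Lambda)\xi$. Take $\alpha$ from Lemma 2, choose $i$ with probability $|\alpha_i|/\|\alpha\|_1$, and return $\|\alpha\|_1\operatorname{sgn}(\alpha_i)U$. Here $U$ has level $L$, offset $i$, order $k=m+1$ and sample size $n_L$. By Proposition 1, this statistic also satisfies the hypothesis of Lemma 1 with the bound $B_L$, after enlarging $C_t$. Since $4^{-\nu}\le T^{-1}$ and $N\le T$, the squared approximation error in Lemma 2 is at most $C_tr_L^{2t}/(NT)$.

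In both cases, summing the two geometric series gives $\sum B_\ell^{1/2}\le C_t(1+r_L^{t/2}N^{-1/4})$. By Lemma 1, the FB estimator has MSE at most $C_t(1+r_L^{2t}/N)/T$, as required.

*Lower bound.* First take $\sigma_+=e_t/2$ and $\sigma_-=0$. A function $\psi$ that vanishes at $0,1/d,\dots,(t-1)/d$ satisfies
$$\Lambda\psi=\binom dt\psi(t/d)=\frac{\psi(t/d)}{e_t(t/d)}.\tag{B.2}$$
Since the derivative of $\arcsin$ is at least one, $\Gamma\ge1/\pi$. Case 3 of Lemma 3 gives $\mathcal R_t\ge c/T$.

For the second term, redefine
$$\nu=\min\Big\{\big\lfloor\sqrt{d/t}\big\rfloor,\ \Big\lceil\frac{\log T}{6t}\Big\rceil\Big\}\ge1,\qquad\phi(q)=\frac{1-\mathrm{Ch}_\nu(1-2q)}{2\nu^2q},$$
where $\mathrm{Ch}_\nu$ is the Chebyshev polynomial of the first kind. The function $\phi$ is a polynomial, and $\phi(\sin^2x)=\sin^2(\nu x)/(\nu^2\sin^2x)$. We need three of its properties.

- On $[0,1]$, we have $0\le q\phi(q)\le\nu^{-2}$.
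- We have $\phi(t/d)\ge4/\pi^2$. Indeed, $x=\arcsin\sqrt{t/d}$ satisfies $\nu x\le\pi/2$, so $\sin(\nu x)\ge(2/\pi)\nu\sin x$.
- The absolute coefficients of $\phi$ sum to at most $6^\nu/2$. Indeed, the roots of $\mathrm{Ch}_\nu(1-2q)$ are positive, so its coefficients alternate in sign and have absolute sum $\mathrm{Ch}_\nu(3)\le6^\nu$.

Write $\phi^t=\Phi_+-\Phi_-$ by separating the positive and negative coefficients, and put
$$\sigma_\pm=\epsilon\,e_t\,\Phi_\pm,\qquad\epsilon=\frac{e^{-3t}\nu^{2t}}{\sqrt{NT}}.$$
Since $\nu^26^\nu\le e^{3\nu}$, we have $\epsilon6^{\nu t}\le e^{3t(\nu-1)}/\sqrt T\le1$. The third property therefore shows that $\sigma_\pm$ are admissible. The first gives $\eta\le\epsilon\nu^{-2t}$, so $TN\eta^2\le1$. The second, together with (B.2), gives $\Gamma\ge(2/\pi)(4/\pi^2)^t\epsilon$. Case 1 of Lemma 3 yields
$$\mathcal R_t\ge c_t\frac{\nu^{4t}}{NT}\ge c_t\frac{\min\{d,\log^2T\}^{2t}}{NT}.$$
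Averaging the two lower bounds completes the proof. $\square$

### B.3 Proof of Proposition 5

For (a), repeat the last construction with $N^3$ in place of $N$, and use case 2 of Lemma 3.

For (b), write
$$q^{\lceil t/2\rceil}\Big(\frac{1-q}2\Big)^t=\sigma_+(q)-\sigma_-(q)$$
by separating the positive and negative coefficients. Then $\sigma_\pm(1)=1/2$, so both polynomials are admissible. Moreover,
$$\eta\le\Big(\max_{0\le q\le1}\frac{\sqrt q\,(1-q)}2\Big)^t=3^{-3t/2}.$$

For a fixed smooth function $\psi$, we have $\Lambda\psi\to\sum_{k\le t}\psi^{(k)}(0)/k!$ as $d\to\infty$. Since $3\lceil t/2\rceil>t$, the functions $\arcsin\sigma_\pm$ and $\sigma_\pm$ have the same Taylor coefficients through degree $t$. Hence
$$\Gamma\to\frac2\pi\,2^{-t}\Big|\sum_{j=0}^{\lfloor t/2\rfloor}(-1)^j\binom tj\Big|=\frac2\pi\,2^{-t}\binom{t-1}{\lfloor t/2\rfloor}\ge\frac c{\sqrt t}.$$
For $d\ge d_0(t)$, case 3 of Lemma 3 bounds the worst-case MSE below by $(c/t)\min\{1,3^{3t/4}/T\}$. If $T\ge3^t$, this is at least $c\,2^t/T$, because $3^{3/4}>2$. $\square$
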